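# Sharp Guarantees for Quantile Filtered Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how estimation error affects quantile filtered imitation learning (QFIL), the offline policy improvement operator of Brandfonbrener et al. (2021). Their guarantee contains a distribution shift penalty that survives with infinite data. We replace it by a two-sided bound whose error vanishes with the estimation errors. The bound needs no coverage assumption and tolerates approximate quantiles, as they conjectured. Its critic term and its imitation term are each attained with equality. For quantile $\tau$ and discount $\gamma$, a mean squared critic error $\varepsilon$ costs order $\sqrt\varepsilon$ when $\tau<1-\gamma$ and order $\varepsilon^\alpha$ when $\tau>1-\gamma$, where $\alpha=\log\gamma/\log(\gamma(1-\tau))$. We also analyze iterative QFIL, which they left open. With suitable function classes, it approaches the best policy whose action ratio to the behavior is at most $1/(1-\tau)$ at rate $\tilde O(N^{-\min\{1/2,\alpha\}})$. No algorithm achieves a better exponent.

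## 1 Introduction

Filtering a dataset and imitating what remains is one of the simplest approaches to offline RL. QFIL keeps an action when its estimated value exceeds the $\tau$ quantile of the values of the behavior's actions at that state. The filtered policy therefore takes only familiar actions. A long sequence of familiar actions can still lead to states that the data rarely visit, where the critic may be wrong.

Brandfonbrener et al. (2021) pay for this possibility with a penalty proportional to $\tau/(1-\gamma)$, however accurate the critic is. As we show below, their lower bound on the improvement is never positive once $\gamma\ge1/2$. They also assume exact quantiles and treat only one improvement step. The usual alternative is to assume a bounded ratio between state distributions, but for QFIL that ratio can be unbounded at every $\tau>0$.

In this paper we compute the actual price of the distribution shift. We first prove a sharp one-step guarantee under weaker assumptions than the original ones. We then prove a guarantee for the iterative algorithm, with any number of critic backups between policy updates, and a minimax lower bound that matches its rate up to logarithms. All of these results change character at $\tau=1-\gamma$. Below that level the quantile affects only constants, and above it the quantile determines the rate.

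## 2 Setup

Consider an MDP with bounded rewards, initial distribution $\rho$, discount $\gamma\in(0,1)$ and behavior policy $\beta$. We write $J(\pi)$ for the discounted return, $d_\pi$ for the normalized discounted state distribution, and $A^\beta=Q^\beta-V^\beta$. Critics are bounded and measurable. Norms are taken under the data distribution: $\|u\|^2=\mathbb E_{s\sim d_\beta,a\sim\beta|s}[u(s,a)^2]$. Let $P^\pi u(s,a)=\mathbb E_{s'|s,a}\mathbb E_{a'\sim\pi|s'}[u(s',a')]$ and $T^\pi u=r+\gamma P^\pi u$.

Fix $\tau\in(0,1)$ and define
$$p=1-\tau,\qquad H=\frac1{1-\gamma},\qquad \alpha=\frac{\log\gamma}{\log(\gamma p)},\qquad \Pi_\tau=\{\pi:\ \pi(\cdot|s)\le\beta(\cdot|s)/p\ \text{ for all }s\}.$$
Then $0<\alpha<1$, and $\alpha<1/2$ exactly when $\tau>1-\gamma$.

Let $B>0$ be an upper bound on $Q^\beta(s,a)-Q^\beta(s,a')$ over all $s,a,a'$. Thus $|A^\beta|\le B$, and one may take $B=2A_{\max}$, where $A_{\max}=\sup|A^\beta|$.

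Given a critic $\widehat Q$ and its filtered policy $\pi_\tau$, let $W_1(s)$ be the Wasserstein-1 distance between the laws of $\widehat Q(s,a)$ under $a\sim\pi_\tau|s$ and under $a\sim\beta|s$. Suppose that the quantiles are exact, the squared critic error is $\varepsilon_Q$ and the imitation error is $\varepsilon_\pi$. Proposition 1 of Brandfonbrener et al. (2021) states that the learned policy satisfies
$$(1-\gamma)\big(J(\hat\pi)-J(\beta)\big)\ge\mathbb E_{d_\beta}[W_1]-2\sqrt{\frac{\varepsilon_Q}{p}}-\frac{2Q^\beta_{\max}\varepsilon_\pi}{p}-2\gamma HA_{\max}(\tau+\varepsilon_\pi).\tag{1}$$
They write $\sup A^\beta$ for $A_{\max}$. We include the absolute value, which appears in the lemma of Achiam et al. (2017) that their proof uses.

Lemma 7 below gives $\mathbb E_{d_\beta}[W_1]\le2\tau A_{\max}+\sqrt{\varepsilon_Q/p}$. When $\gamma\ge1/2$ we have $\gamma H\ge1$, so the penalties in (1) always cancel the whole gain.

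## 3 Our results: sharp bounds for QFIL

We begin with two definitions. Then we state the one-step guarantee, followed by the guarantees for the iterative algorithm.

### 3.1 Filters and the error modulus

A *filter* $\phi$ keeps the pair $(s,a)$ with probability $\phi(s,a)$. Its acceptance rate is $q_\phi(s)=\mathbb E_{a\sim\beta|s}[\phi(s,a)]$. The kept actions follow the policy $\pi_\phi=\beta\phi/q_\phi$, which we set equal to $\beta$ where $q_\phi=0$.

We call $\phi$ a *$\tau$-filter for $f$* if $q_\phi\equiv p$ and, at each state, $\phi(s,a)$ is a nondecreasing function of $f(s,a)$. In that case $\pi_\phi\in\Pi_\tau$.

The *hard* $\tau$-filter has the form $\mathbf 1[f>v(s)]+c(s)\mathbf 1[f=v(s)]$ with $c(s)\in[0,1]$. This is the QFIL filter with random tie-breaking. Its policy maximizes $\mathbb E_{a\sim\pi|s}[f(s,a)]$ over $\pi\in\Pi_\tau$ at every state, because $(\pi_\phi-\pi)(f-v)\ge0$ pointwise.

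The *error modulus* is
$$\omega(x)=\max\Big\{(1-\gamma)\sum_{t\ge0}\gamma^tu_t\ :\ u_t\in[0,1],\ \ (1-\gamma)\sum_{t\ge0}(\gamma p)^tu_t^2\le x\Big\}.\tag{2}$$
An error $u_t$ at depth $t$ has weight $\gamma^t$ in the return, but its weight in the data may be as small as $(\gamma p)^t$. Lemma 6 solves (2) explicitly. For fixed $\gamma,\tau$ and $x\to0$, it gives
$$\omega(x)\asymp\begin{cases}\sqrt x&\tau<1-\gamma,\\ \sqrt{x\log(1/x)}&\tau=1-\gamma,\\ x^\alpha&\tau>1-\gamma.\end{cases}\tag{3}$$

### 3.2 One-step analysis

Let $\phi$ be any $\tau$-filter for $\widehat Q$, and let $\pi_\tau=\pi_\phi$. The algorithm applies some filter $\hat\phi$ and fits $\hat\pi$ to the kept data. We use three assumptions.

1. **Critic.** $\|\widehat Q-Q^\beta\|^2\le\varepsilon_Q$.
2. **Imitation.** The mean total variation error on the kept states is at most $\varepsilon_\pi\le1$. That is, $\mathbb E_{d_\beta}[q_{\hat\phi}\,D_{TV}(\hat\pi,\pi_{\hat\phi})]\le\varepsilon_\pi\,\mathbb E_{d_\beta}[q_{\hat\phi}]$.
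3. **Quantile.** $\mathbb E_{s\sim d_\beta,a\sim\beta|s}|\hat\phi-\phi|\le\varepsilon_V$.

The first two are the assumptions behind (1). For the third, suppose that $\phi$ is hard and $\hat\phi=\mathbf 1[\widehat Q>\widehat V(s)]$. At each state one of these filters dominates the other, so the assumption reads
$$\mathbb E_{s\sim d_\beta}\big|\mathbb P_{a\sim\beta|s}\big(\widehat Q(s,a)\le\widehat V(s)\big)-\tau\big|\le\varepsilon_V.$$
The original analysis requires this error to be zero.

Our main result is deterministic, so it holds on any event on which the three assumptions hold. Appendix A contains the proof.

**Theorem 1.** *Let $W(s)=\min\{W_1(s),\tau B\}$. Under Assumptions 1–3,*
$$\Big|(1-\gamma)\big(J(\hat\pi)-J(\beta)\big)-\mathbb E_{d_{\pi_\tau}}[W]\Big|\ \le\ 2\tau B\,\omega\!\left(\frac{\varepsilon_Q}{4\tau pB^2}\right)+(1+\gamma\tau)B\left(\frac{\varepsilon_\pi+2\varepsilon_V/p}{1-\gamma}\right)^{\!\alpha}.\tag{4}$$

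**The gain.** The Wasserstein term is nonnegative, and it is now averaged over the states of the filtered policy. The cap $\tau B$ is inactive when the action gaps of $\widehat Q$ are also at most $B$. Since (4) is two-sided, this term equals the true normalized improvement up to an error that vanishes with $\varepsilon_Q,\varepsilon_\pi,\varepsilon_V$.

**The critic term.** For $\tau<1-\gamma$, Cauchy–Schwarz in (2) bounds this term by
$$\sqrt{\frac{\tau(1-\gamma)}{1-\gamma-\tau}\,\varepsilon_Q}.$$
For $\tau\le(1-\gamma)/2$ this is at most $\sqrt{2\tau\varepsilon_Q}$, which is below the critic term of (1) alone. For $\tau>1-\gamma$ the term has order $\varepsilon_Q^\alpha$.

**The imitation and quantile term.** An inexact quantile acts as additional imitation error. This proves the conjecture in the footnote to Assumption 3 of Brandfonbrener et al. (2021).

The smaller exponents do not hide a larger penalty. We have $\omega\le1$, $z^\alpha\le z+1-\alpha$, and $1-\alpha\le\min\{1,H\tau/p\}\le2\tau H$. So with $\varepsilon_V=0$ and $B=2A_{\max}$, the entire right side of (4) is at most $6/\gamma$ times the last term of (1).

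The next statement, proved in Section 5.1, shows that the assumptions allow nothing better.

**Proposition 2.** *Fix any $\gamma,\tau\in(0,1)$, $B>0$ and integer $m\ge0$.*

*(a) For every $\varepsilon_Q>0$ there is an instance with $\varepsilon_\pi=\varepsilon_V=0$ in which (4) is an equality and*
$$(1-\gamma)\big(J(\hat\pi)-J(\beta)\big)=-\tau B\,\omega\!\left(\frac{\varepsilon_Q}{4\tau pB^2}\right),\qquad \mathbb E_{d_\beta}[W_1]\ge\frac{\gamma\tau^2B}{1-\gamma p}.$$

*(b) For $\varepsilon_\pi=(1-\gamma)(\gamma p)^m$ there is an instance with $\varepsilon_Q=\varepsilon_V=0$ in which (4) is an equality.*

*(c) For $\varepsilon_V=p(1-\gamma)(\gamma p)^m$ there is an instance with $\varepsilon_Q=\varepsilon_\pi=0$ in which the left side of (4) is $2^{-\alpha}$ times the right side.*

Part (a) also shows that the state distribution in the gain had to change. No lower bound with a vanishing penalty can retain a fixed positive multiple of $\mathbb E_{d_\beta}[W_1]$.

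**Sampled quantiles.** In practice QFIL compares each action with $M$ samples from an estimated behavior policy $\hat\beta$. Since Theorem 1 allows soft filters, this introduces no Monte Carlo penalty.

**Proposition 3.** *Suppose that the law of $\widehat Q(s,a)$ under $a\sim\beta|s$ has no atoms, and that $\tau=j/(M+1)$ for an integer $1\le j\le M$. Let $\hat\phi$ keep $(s,a)$ when $\widehat Q(s,a)$ exceeds at least $j$ of the values $\widehat Q(s,a_1),\dots,\widehat Q(s,a_M)$, where the $a_i$ are fresh draws from $\hat\beta|s$. Let $\phi$ be the same rule with $\beta$ in place of $\hat\beta$. Then $\phi$ is a $\tau$-filter, and Assumption 3 holds with $\varepsilon_V=2\,\mathbb E_{d_\beta}[D_{TV}(\hat\beta,\beta)]$.*

### 3.3 Iterative analysis

Now let rewards lie in $[0,1]$ and critics in $[0,H]$. Round $k=0,\dots,K$ starts from a critic $F_k$. Let $\mu_k$ be the policy of its hard $\tau$-filter, and let $\hat\pi_k$ be the policy actually learned. If $k<K$, the algorithm then performs $n_k\ge1$ approximate backups $f\mapsto f'\approx T^{\hat\pi_k}f$, ending at $F_{k+1}$. The numbers $n_k$ are arbitrary.

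Our benchmark is $J^*_\tau=\sup_{\pi\in\Pi_\tau}J(\pi)$. Both assumptions in the next theorem concern errors on the data distribution.

**Theorem 4.** *Suppose that every backup satisfies $\|f'-T^{\hat\pi_k}f\|^2\le H^2x$, and that $\mathbb E_{d_\beta}[D_{TV}(\hat\pi_k,\mu_k)^2]\le x$ for every $k$. Then*
$$J^*_\tau-J(\hat\pi_K)\le(K+2)H^2\gamma^K+H\sum_{t\ge0}(t+3)^2y_t,\qquad y_t=\min\Big\{\gamma^t,\ 2\sqrt{Hx\gamma^t/p^{t+1}}\Big\}.$$
*For fixed $\gamma,\tau$ and $x\to0$, the sum is $O(\sqrt x)$ if $\tau<1-\gamma$, is $O(\sqrt x\log^3(1/x))$ if $\tau=1-\gamma$, and is $O(x^\alpha\log^2(1/x))$ if $\tau>1-\gamma$.*

To obtain a sample complexity, take $N$ independent tuples $(s,a,r,s')$ with $s\sim d_\beta$ and $a\sim\beta|s$. The learner has a critic class $\mathcal F$, an actor class $\mathcal G$ and a behavior class $\mathcal B$, each of size at most $2^\ell$. Let $\phi_{f,\beta'}$ be the hard $\tau$-filter for $f$, computed as if the behavior were $\beta'$. Call a problem *compatible* with these classes if:

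1. $\beta\in\mathcal B$;
2. $\pi_{\phi_{f,\beta'}}\in\mathcal G$ for all $f\in\mathcal F$ and $\beta'\in\mathcal B$;
3. $\min_{f'\in\mathcal F}\|f'-T^\pi f\|^2\le H^2\ell/N$ for all $f\in\mathcal F$ and $\pi\in\mathcal G$.

These are realizability and approximate completeness conditions, and none of them concerns coverage.

The algorithm starts from any $F_0\in\mathcal F$ and fits $\hat\beta\in\mathcal B$ by maximum likelihood. In round $k$ it filters with $\phi_{F_k,\hat\beta}$ and fits $\hat\pi_k\in\mathcal G$ by maximum likelihood. Each backup is a least squares fit in $\mathcal F$ to the targets $r+\gamma\mathbb E_{a'\sim\hat\pi_k|s'}[f(s',a')]$. Ties in the filter are broken by one uniform variable attached to each tuple. The same data are used throughout.

**Theorem 5.** *Fix $\gamma,\tau$, and let $1\le\ell\le N$ be an integer.*

*(a) On every compatible problem, with probability at least $1-\delta$, the assumptions of Theorem 4 hold with $x=C(\ell+\log(1/\delta))/(p^2N)$, where $C$ is a universal constant. In particular, for $K=\lceil H\log N\rceil$,*
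$$\mathbb E\big[J^*_\tau-J(\hat\pi_K)\big]\le\tilde O\big((\ell/N)^{\min\{1/2,\alpha\}}\big).$$

*(b) There are classes of size at most $2^\ell$ such that every algorithm, even one that knows $\beta$, satisfies on some compatible problem*
$$\mathbb E\big[J^*_\tau-J(\hat\pi)\big]\ge\frac{\gamma\tau H}{16}\,\omega\!\left(\frac{\tau^2\ell}{2N}\right)=\Omega\big((\ell/N)^{\min\{1/2,\alpha\}}\big).$$

Here $\tilde O$ hides powers of $\log N$, and both $\tilde O$ and $\Omega$ hide constants that depend on $\gamma,\tau$. Theorem 4 and part (a) are proved in Appendices B and C, and part (b) in Section 5.2.

## 4 Related work

The closest work is Brandfonbrener et al. (2021). The algorithm, the Wasserstein form of the gain, and the split into gain, critic error and imitation error are theirs. They change the state distribution through the additive bound of Achiam et al. (2017), and this is the step we replace. We also use the performance difference identity of Kakade and Langford (2002) and a coupling in the style of Schulman et al. (2015). The one-step ratio bound for a top-quantile policy is the basis of the quantilizers of Taylor (2016).

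With an exact critic, monotone reweighting of the behavior is known to improve on it (Wang et al., 2018; Eysenbach et al., 2022; Frans et al., 2025). Russo (2026) proves improvement for success conditioning. Ao et al. (2026) prove it for an update with bounded action ratios, and they account for policy fitting error under the new policy's states. Sandhu and Parr (2026) handle critic error by sampling approximately from the next policy, which a fixed dataset does not permit. The zero-error case of Theorem 1 is therefore not new. Our contribution is the exact cost of errors that are controlled only under $d_\beta$.

The three regimes in (3) have a precedent in off-policy *evaluation*. Hu and Wager (2023) derive polynomial minimax rates from per-step overlap and mixing. Mehrabi and Wager (2024) obtain the same three regimes from a tail bound on the state ratio, and match the MDP lower bound of Hu and Wager. Our exponent $\alpha$ is the discounted counterpart of theirs, with $1/\log(1/\gamma)$ in the role of the mixing time, and our chains are in the spirit of such lower bounds. Bubeck and Munos (2010) find a similar transition in open-loop planning. The evaluation results concern a fixed target policy and a known behavior. Ours concern policy improvement and learning, allow an unknown behavior, and have exact constants in the one-step case.

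The recursions behind Theorem 4 adapt the analysis of modified policy iteration by Scherrer et al. (2015). That analysis assumes finite concentrability coefficients, as do Farahmand et al. (2010), Chen and Jiang (2019), and the recent horizon-optimal bounds of Xi and Xie (2026). In our examples the state ratio is unbounded for every $\tau$, and its second moment is infinite for $\tau\ge1-\gamma$. Pessimistic algorithms can dispense with coverage at the price of an off-support remainder (Xie et al., 2021). Theorem 5 shows that, against $\Pi_\tau$, filtering alone attains the optimal exponent.

## 5 Worst-case instances

Both constructions use a *chain* with states $0,1,2,\dots$ and an absorbing state $\bot$. The action *go* moves from $t$ to $t+1$, and the action *quit* moves to $\bot$. At all of these states $\beta$ chooses go with probability $p$ and quit with probability $\tau$. Starting from $0$, we have $d_\beta(t)=(1-\gamma)(\gamma p)^t$, whereas the policy that always goes has occupancy $(1-\gamma)\gamma^t$.

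### 5.1 One-step instances

*Proof of Proposition 2.* In each instance the reward has mean zero under $\beta$ at every state. Hence $V^\beta=0$, $Q^\beta=r$ and $J(\beta)=0$. All action gaps are at most $B$, and $\phi$ is the hard filter.

**Critic error.** Let $x=\varepsilon_Q/(4\tau pB^2)$, and let $(u_t)$ be the maximizer of (2) given by Lemma 6, which is strictly positive. Set
$$r(t,\text{go})=-\tau Bu_t,\qquad r(t,\text{quit})=pBu_t,\qquad \widehat Q(t,\cdot)=-r(t,\cdot).$$
At $\bot$, let go pay $\tau B$, let quit pay $-pB$, and let $\widehat Q=r$. Then
$$\|\widehat Q-Q^\beta\|^2=4\tau pB^2(1-\gamma)\sum_t(\gamma p)^tu_t^2\le\varepsilon_Q.$$
The filter keeps exactly the action go. Take $\hat\phi=\phi$ and $\hat\pi=\pi_\tau$. Then $(1-\gamma)J(\hat\pi)=-\tau B\omega(x)$. Also $W(t)=\tau Bu_t$, so $\mathbb E_{d_{\pi_\tau}}[W]=\tau B\omega(x)$ and (4) is an equality. Finally, $W_1(\bot)=\tau B$ and $d_\beta(\bot)=\gamma\tau/(1-\gamma p)$. This proves (a).

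**Imitation error.** Add an action *jump*, which $\beta$ never takes, leading from each state $t$ to a new absorbing state $\dagger$. Outside $\dagger$, go pays $\tau B$ and the other actions pay $-pB$. At $\dagger$, jump pays $-B$ and the other actions pay $0$.

Take $\widehat Q=r$ and $\hat\phi=\phi$. Then $\pi_\tau$ always goes on the chain, and $\mathbb E_{d_{\pi_\tau}}[W]=\tau B$. Let $\hat\pi$ jump at $m$ and at $\dagger$, and agree with $\pi_\tau$ elsewhere. Its imitation error is $d_\beta(m)=\varepsilon_\pi$, and
$$\tau B-(1-\gamma)J(\hat\pi)=\gamma^mB\big(\tau+(1-\gamma)p+\gamma\big)=(1+\gamma\tau)B\gamma^m.$$
Since $\gamma^m=(H\varepsilon_\pi)^\alpha$, this proves (b).

**Quantile error.** In the last instance, raise the threshold at state $m$ so that $\hat\phi$ rejects every action there. The same $\hat\pi$ now has $\varepsilon_\pi=0$, while $\varepsilon_V=p\,d_\beta(m)$. This proves (c). ∎

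### 5.2 A hard family for every algorithm

*Proof of Theorem 5(b).* Let $x=\tau^2\ell/(2N)$, and let $(u_t)$ attain $\omega(x)$.

**Construction.** Take $\ell$ copies of the chain and place a root in front of each. The initial state is a uniformly random root. At a root, $\beta$ is uniform over two actions, both with reward $0$. Go enters state $0$ of that root's chain. Quit enters an absorbing state where every action pays $1/2$.

For $\theta\in\{\pm1\}^\ell$, going at state $t$ of chain $i$ pays a Bernoulli reward with mean $1/2+\theta_iu_t/4$. All remaining rewards are $0$. Inside a chain it is optimal to go forever. With that continuation, the value of go minus the value of quit at root $i$ is $\theta_i\Gamma$, where $\Gamma=\gamma H\omega(x)/4$.

**Compatibility.** Let $Q_\theta$ be the action-value function of always going in problem $\theta$. Take $\mathcal B=\{\beta\}$ and $\mathcal F=\{Q_\theta\}_\theta$, and let $\mathcal G$ consist of the hard-filter policies of these functions. Conditions 1 and 2 hold by construction.

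Every $\pi\in\mathcal G$ always goes inside the chains, and no transition enters a root. So in problem $\theta$ we have $T^\pi Q_{\theta'}=Q_{\theta'}+r_\theta-r_{\theta'}$. The pair $(t,\text{go})$ of chain $i$ has data probability $(1-\gamma)(\gamma p)^{t+1}/(2\ell)$. Hence $\|r_\theta-r_{\theta'}\|^2\le x/8\le H^2\ell/N$, which is condition 3.

**Testing.** We use Assouad's method. The KL divergence between Bernoulli laws with means $1/2\pm u/4$ is at most $(u/2)^2/(3/16)=4u^2/3$. So the laws of the dataset under two sign vectors that differ only in $\theta_i$ have KL divergence at most $Nx/\ell=\tau^2/2$. By Pinsker's inequality, their total variation distance is at most $\tau/2$.

Let $z_i$ be the probability that $\hat\pi$ assigns to the better action at root $i$. For uniformly random $\theta$, the last bound gives $\mathbb E[z_i]\le1/2+\tau/4$.

The class $\Pi_\tau$ contains the policy that always goes in the chains and takes the better root action with probability $(1+\tau)/2\le1/(2p)$. Therefore
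$$\mathbb E\big[J^*_\tau-J(\hat\pi)\big]\ge\frac\Gamma\ell\sum_{i=1}^\ell\Big(\frac{1+\tau}2-\mathbb E[z_i]\Big)\ge\frac{\tau\Gamma}4.$$
Some $\theta$ attains at least this average. The stated order follows from (3). ∎

## 6 Discussion

QFIL is asymptotically safe at every quantile, without any assumption on state coverage. The quantile trades a stronger benchmark $\Pi_\tau$ against slower estimation, and beyond $\tau=1-\gamma$ it lowers the exponent. The effect can be severe: $\gamma=0.99$ and $\tau=0.9$ give $\alpha\approx0.004$. By Proposition 2, an explanation of good performance at such settings has to use more than small average errors on the data.

Two questions remain. We have not matched the logarithmic factors or the dependence on $H$ in Theorem 5. That theorem also concerns independent samples from $d_\beta$, and datasets that give more weight to late time steps may have a different exponent.

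## References

- J. Achiam, D. Held, A. Tamar, P. Abbeel. Constrained policy optimization. ICML, 2017.
- Y. Ao et al. Bounded ratio reinforcement learning. arXiv:2604.18578, 2026.
- D. Brandfonbrener, W. F. Whitney, R. Ranganath, J. Bruna. Quantile filtered imitation learning. arXiv:2112.00950, 2021.
- S. Bubeck, R. Munos. Open loop optimistic planning. COLT, 2010.
- J. Chen, N. Jiang. Information-theoretic considerations in batch reinforcement learning. ICML, 2019.
- B. Eysenbach et al. Imitating past successes can be very suboptimal. arXiv:2206.03378, 2022.
- A. Farahmand, R. Munos, C. Szepesvári. Error propagation for approximate policy and value iteration. NeurIPS, 2010.
- K. Frans, S. Park, P. Abbeel, S. Levine. Diffusion guidance is a controllable policy improvement operator. arXiv preprint, 2025.
- Y. Hu, S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. Annals of Statistics, 2023. arXiv:2110.12343.
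- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
- M. Mehrabi, S. Wager. Off-policy evaluation in Markov decision processes under weak distributional overlap. arXiv:2402.08201, 2024.
- D. Russo. Success conditioning as policy improvement: The optimization problem solved by imitating success. arXiv:2601.18175, 2026.
- D. Sandhu, R. Parr. Approximate next policy sampling: Replacing conservative target policy updates in deep RL. arXiv:2605.05481, 2026.
- B. Scherrer, M. Ghavamzadeh, V. Gabillon, B. Lesner, M. Geist. Approximate modified policy iteration and its application to the game of Tetris. JMLR, 2015.
- J. Schulman et al. Trust region policy optimization. ICML, 2015.
- J. Taylor. Quantilizers: A safer alternative to maximizers for limited optimization. AAAI Workshop on AI, Ethics, and Society, 2016.
- Q. Wang et al. Exponentially weighted imitation learning for batched historical data. NeurIPS, 2018.
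- S. Xi, T. Xie. Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753, 2026.
- T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. NeurIPS, 2021.

## Appendix A: Proofs of Theorem 1 and Proposition 3

We rely on three lemmas and one observation. Suppose that each action is drawn from a member of $\Pi_\tau$, possibly a different member at each time. Every action multiplies the likelihood ratio to $\beta$ by at most $1/p$. So for nonnegative functions $h$,
$$\mathbb E[h(s_t)]\le p^{-t}\,\mathbb E_\beta[h(s_t)],\qquad \mathbb E[h(s_t,a_t)]\le p^{-t-1}\,\mathbb E_\beta[h(s_t,a_t)].\tag{5}$$

**Lemma 6 (Modulus).** *For $x>0$, the maximum in (2) is attained by $u_t=\min\{1,cp^{-t}\}$ for some $c\in(0,1]$, and (3) holds. Moreover, every $\mu\in\Pi_\tau$ and $h:\mathcal S\to[0,1]$ satisfy $\mathbb E_{d_\mu}[h]\le\omega(\mathbb E_{d_\beta}[h^2])$.*

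*Proof.* The number $u_t=\min\{1,cp^{-t}\}$ maximizes $u-p^tu^2/(2c)$ on $[0,1]$. Multiplying by $(1-\gamma)\gamma^t$ and summing shows that this sequence solves (2) at
$$x(c)=(1-\gamma)\sum_t(\gamma p)^tu_t^2.$$
The function $x(c)$ is continuous and increasing, and it tends to $0$ with $c$. For $x\ge x(1)$, the sequence $u\equiv1$ is optimal.

For $c<1$, let $m\ge1$ be the first index with $u_m=1$, so that $p^m\le c<p^{m-1}$. With $S_m=\sum_{t<m}(\gamma/p)^t$, we have
$$\omega(x(c))=(1-\gamma)cS_m+\gamma^m\asymp p^mS_m,\qquad x(c)=(1-\gamma)c^2S_m+\frac{(1-\gamma)(\gamma p)^m}{1-\gamma p}\asymp p^{2m}S_m.$$
The order of $S_m$ is $1$, $m$ or $(\gamma/p)^m$ according as $\gamma<p$, $\gamma=p$ or $\gamma>p$. This gives (3).

For the last claim, put $u_t=\mathbb E_\mu[h(s_t)]\in[0,1]$. Jensen's inequality and (5) give $u_t^2\le p^{-t}\mathbb E_\beta[h(s_t)^2]$. So $(u_t)$ is feasible in (2) for $x=\mathbb E_{d_\beta}[h^2]$, and its objective value is $\mathbb E_{d_\mu}[h]$. ∎

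**Lemma 7 (Advantage).** *Let $g(s)=\mathbb E_{a\sim\pi_\tau|s}[A^\beta(s,a)]$. Under Assumption 1, $|g|\le\tau B$ and $\mathbb E_{d_\beta}[(W_1-g)^2]\le\tau\varepsilon_Q/p$.*

*Proof.* Fix a state. Since $p\pi_\tau\le\beta$, we can write $\beta=p\pi_\tau+\tau\pi'$ for a distribution $\pi'$. Then $g=\tau(\mathbb E_{\pi_\tau}Q^\beta-\mathbb E_{\pi'}Q^\beta)$, so $|g|\le\tau B$.

For every $v$, both $\phi$ and $\mathbf 1[\widehat Q>v]$ are nondecreasing functions of $\widehat Q$. Their covariance under $\beta$ is therefore nonnegative, which means that $\mathbb P_{\pi_\tau}(\widehat Q>v)\ge\mathbb P_\beta(\widehat Q>v)$. Integrating over $v$ gives $W_1=\mathbb E_{\pi_\tau}\widehat Q-\mathbb E_\beta\widehat Q$. Hence
$$W_1-g=\mathbb E_\beta\big[(\phi/p-1)(\widehat Q-Q^\beta)\big].$$
Because $\phi^2\le\phi$, we have $\mathbb E_\beta[(\phi/p-1)^2]\le1/p-1=\tau/p$. Apply Cauchy–Schwarz and average over $d_\beta$. ∎

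**Lemma 8 (Filter error).** *Let $q_\phi\equiv p$ and $\eta(s)=\mathbb E_{a\sim\beta|s}|\hat\phi-\phi|$. At every state,*
$$p\,D_{TV}(\hat\pi,\pi_\phi)\le q_{\hat\phi}\,D_{TV}(\hat\pi,\pi_{\hat\phi})+\eta.$$

*Proof.* Write
$$p(\hat\pi-\pi_\phi)=(p-q_{\hat\phi})\hat\pi+q_{\hat\phi}(\hat\pi-\pi_{\hat\phi})+\beta(\hat\phi-\phi).$$
Take half the $L^1$ norm and use $|p-q_{\hat\phi}|\le\eta$. ∎

**Theorem 1 (restated).** *Assumptions 1–3 imply (4).*

*Proof.*

**Decomposition.** The performance difference identity (Kakade and Langford, 2002) states that every policy $\pi$ satisfies
$$J(\pi)-J(\beta)=\mathbb E_\pi\sum_{t\ge0}\gamma^tA^\beta(s_t,a_t).\tag{6}$$
Applying it to $\pi_\tau$, we can write the quantity inside the absolute value in (4) as $T_Q+T_\pi$, where
$$T_Q=\mathbb E_{d_{\pi_\tau}}[g-W],\qquad T_\pi=(1-\gamma)\big(J(\hat\pi)-J(\pi_\tau)\big).$$

**Value estimation term.** Since $g\le\tau B$, capping $W_1$ at $\tau B$ cannot increase its distance from $g$. By Lemma 7, the function $h=|W-g|/(2\tau B)$ takes values in $[0,1]$ and satisfies $\mathbb E_{d_\beta}[h^2]\le\varepsilon_Q/(4\tau pB^2)$. Lemma 6 and the monotonicity of $\omega$ then bound $|T_Q|$ by the first term on the right of (4).

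**Imitation and quantile term.** Let $\Delta(s)=D_{TV}(\hat\pi(\cdot|s),\pi_\tau(\cdot|s))$. Lemma 8 and the bound $\mathbb E_{d_\beta}[q_{\hat\phi}]\le p+\varepsilon_V$ give
$$\mathbb E_{d_\beta}[\Delta]\le\frac{\varepsilon_\pi(p+\varepsilon_V)+\varepsilon_V}{p}\le\varepsilon_\pi+\frac{2\varepsilon_V}p.\tag{7}$$

Run $\pi_\tau$ and $\hat\pi$ from the same initial state. Couple their actions maximally and share their transitions until the first time $\sigma\le\infty$ at which the actions differ. Afterwards run them independently.

By (5), $\mathbb P(\sigma=t)\le\mathbb E_{\pi_\tau}[\Delta(s_t)]\le p^{-t}\mathbb E_\beta[\Delta(s_t)]$. Summing gives $\mathbb E[(\gamma p)^\sigma]\le H\,\mathbb E_{d_\beta}[\Delta]$. Since $\gamma=(\gamma p)^\alpha$, Jensen's inequality yields
$$\mathbb E[\gamma^\sigma]\le\big(H\,\mathbb E_{d_\beta}[\Delta]\big)^\alpha.\tag{8}$$

Now compare the sums in (6) along the two trajectories.

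- Before time $\sigma$ their terms agree.
- At time $\sigma$ the states agree, so the advantages differ by at most $B$.
- At each later time, the advantage along $\hat\pi$ has absolute value at most $B$. The advantage along $\pi_\tau$ has conditional mean $g(s_t)$, whose absolute value is at most $\tau B$.

It follows that
$$|T_\pi|\le\big((1-\gamma)B+\gamma(1+\tau)B\big)\,\mathbb E[\gamma^\sigma]=(1+\gamma\tau)B\,\mathbb E[\gamma^\sigma].$$
Together with (7) and (8), this gives the second term of (4). ∎

*Proof of Proposition 3.* We use the rank argument familiar from conformal prediction. Fix a state. Let $G(v)=\mathbb P_\beta(\widehat Q<v)$, $\widehat G(v)=\mathbb P_{\hat\beta}(\widehat Q<v)$ and $\psi(u)=\mathbb P(\mathrm{Bin}(M,u)\ge j)$. Then $\phi=\psi(G(\widehat Q))$ and $\hat\phi=\psi(\widehat G(\widehat Q))$.

The function $\psi$ is nondecreasing, and $G(\widehat Q)$ is uniform under $\beta$. So $q_\phi=\int_0^1\psi=(M+1-j)/(M+1)=p$, and $\phi$ is a $\tau$-filter.

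Let $\zeta=D_{TV}(\hat\beta,\beta)$, so that $|G-\widehat G|\le\zeta$. Extend $\psi$ by $0$ to the left of $[0,1]$ and by $1$ to the right. Then
$$\mathbb E_\beta|\hat\phi-\phi|\le\int_{\mathbb R}\big(\psi(u+\zeta)-\psi(u-\zeta)\big)\,du=2\zeta.$$
Average over $d_\beta$. ∎

## Appendix B: Proof of Theorem 4

Fix $\pi^*\in\Pi_\tau$. For a function $u(s,a)$ with positive part $u^+$, define
$$[u]_t=\gamma^t\sup\mathbb E[u^+(s_t,a_t)].$$
The supremum is over trajectories that start from $\rho$ and use some member of $\Pi_\tau$ at each time. This functional is monotone and subadditive, and $[\gamma P^\mu u]_t\le[u]_{t+1}$ for every $\mu\in\Pi_\tau$. By Jensen's inequality, (5), and $\gamma^t\mathbb E_\beta[u(s_t,a_t)^2]\le H\|u\|^2$,
$$[u]_t\le\min\Big\{\gamma^t\sup|u|,\ \|u\|\sqrt{H\gamma^t/p^{t+1}}\Big\}.\tag{9}$$
Write $Y_t=\sum_{i\ge t}y_i$ and $\Delta_k=D_{TV}(\hat\pi_k,\mu_k)$.

**Backup errors.** List all critics in order as $f_0,f_1,\dots$, so that $F_k=f_{j_k}$ with $j_k=n_0+\dots+n_{k-1}\ge k$. Put $\nu_j=\mu_k$ for $j_k\le j<j_{k+1}$, and $\nu_{j_K}=\mu_K$. Let $e_j=f_{j+1}-T^{\nu_j}f_j$, so that $|e_j|\le H$.

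We have $|T^{\hat\pi_k}f_j-T^{\mu_k}f_j|\le\gamma H\,\mathbb E_{s'|s,a}[\Delta_k(s')]$. Under the data distribution, the law of $s'$ is at most $d_\beta/\gamma$. So this difference has norm at most $H\sqrt x$, and $\|e_j\|\le2H\sqrt x$. By (9), $[\pm e_j]_t\le Hy_t$.

**Bellman residuals.** Let $b_j=f_j-T^{\nu_j}f_j$. The policy $\nu_{j+1}$ either equals $\nu_j$ or is greedy for $f_{j+1}$ within $\Pi_\tau$. In both cases,
$$b_{j+1}\le f_{j+1}-T^{\nu_j}f_{j+1}=e_j+\gamma P^{\nu_j}(b_j-e_j).$$
Hence $[b_{j+1}]_t\le[b_j]_{t+1}+H(y_t+y_{t+1})$. Since $[b_0]_t\le H\gamma^t$, the residual $R_k=b_{j_k}=F_k-T^{\mu_k}F_k$ satisfies
$$[R_k]_t\le H\gamma^{t+k}+2HY_t.\tag{10}$$

**Distance to the comparator.** Expanding the backups of round $k$ gives
$$F_{k+1}=T^{\mu_k}F_k-\sum_{i=1}^{n_k-1}(\gamma P^{\mu_k})^iR_k+\sum_{i=0}^{n_k-1}(\gamma P^{\mu_k})^ie_{j_{k+1}-1-i}.$$
Let $D_k=Q^{\pi^*}-F_k$. Greediness gives $Q^{\pi^*}-T^{\mu_k}F_k\le\gamma P^{\pi^*}D_k$. Combining this with (10),
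$$[D_{k+1}]_t\le[D_k]_{t+1}+H^2\gamma^{t+k+1}+2H\sum_{i\ge t}Y_i.$$
Unroll this recursion and use $[D_0]_K\le H\gamma^K$. Each $y_t$ appears at most $\binom{t+2}2$ times in the resulting triple sum, so
$$[D_K]_0\le(K+1)H^2\gamma^K+H\sum_t(t+1)(t+2)y_t.\tag{11}$$

**The final policy.** Since $F_K-Q^{\mu_K}=\sum_{i\ge0}(\gamma P^{\mu_K})^iR_K$, inequality (10) gives
$$[F_K-Q^{\mu_K}]_0\le H^2\gamma^K+2H\sum_t(t+1)y_t.\tag{12}$$
Greediness of $\mu_K$ at the initial state implies
$$J(\pi^*)-J(\mu_K)\le[D_K]_0+[F_K-Q^{\mu_K}]_0.$$
Next, identity (6) with $\hat\pi_K$ in place of $\beta$, followed by (9), gives
$$J(\mu_K)-J(\hat\pi_K)\le H\sum_t\gamma^t\,\mathbb E_{\mu_K}[\Delta_K(s_t)]\le H\sum_ty_t.$$
Add this to (11) and (12). The coefficient of $Hy_t$ is $t^2+5t+5\le(t+3)^2$. Taking the supremum over $\pi^*$ proves the bound.

**Rates.** If $\gamma<p$, the second expression in $y_t$ decays geometrically, and the sum is $O(\sqrt x)$.

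Otherwise let $m=\lceil\log x/\log(\gamma p)\rceil$. Use the second expression for $t<m$ and the first for $t\ge m$. The sum is then
$$O\Big(m^2\sqrt x\sum_{t<m}(\gamma/p)^{t/2}+m^2\gamma^m\Big).$$
Since $x\asymp(\gamma p)^m$, this is $O(m^3\sqrt x)$ when $\gamma=p$, and $O(m^2\gamma^m)=O(m^2x^\alpha)$ when $\gamma>p$. ∎

## Appendix C: Proof of Theorem 5(a)

We apply the standard finite-class arguments for maximum likelihood and least squares, uniformly over every fit that the algorithm could request. Let $\xi=(\ell+\log(1/\delta))/N$. In this appendix $\lesssim$ hides universal constants.

**Imitation.** Fix a filter $\varphi=\phi_{f,\beta'}$, and let $I_i$ indicate that it keeps tuple $i$. For $\pi\in\mathcal G$, take densities with respect to a common dominating measure and define
$$h_\pi(s)=1-\int\sqrt{\pi(a|s)\,\pi_\varphi(a|s)}\,da,\qquad L_\pi=\prod_{i:\,I_i=1}\sqrt{\frac{\pi(a_i|s_i)}{\pi_\varphi(a_i|s_i)}}.$$
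By independence,
$$\mathbb E[L_\pi]=\big(1-\mathbb E_{d_\beta}[q_\varphi h_\pi]\big)^N\le\exp\big(-N\,\mathbb E_{d_\beta}[q_\varphi h_\pi]\big).$$
The maximum likelihood fit $\hat\pi$ has $L_{\hat\pi}\ge1$, because $\pi_\varphi\in\mathcal G$. Also $D_{TV}(\pi,\pi_\varphi)^2\le2h_\pi$. Apply Markov's inequality and a union bound over $(\pi,f,\beta')$. With probability at least $1-\delta/3$, every such filter and its fit satisfy
$$\mathbb E_{d_\beta}\big[q_\varphi D_{TV}(\hat\pi,\pi_\varphi)^2\big]\lesssim\xi.$$
The same argument with $\varphi\equiv1$ and the class $\mathcal B$ gives $\mathbb E_{d_\beta}[D_{TV}(\hat\beta,\beta)^2]\lesssim\xi$, with probability at least $1-\delta/3$.

**Quantiles.** Let $\hat\phi=\phi_{F_k,\hat\beta}$ and $\phi=\phi_{F_k,\beta}$. Both are threshold filters for $F_k$, so at each state one dominates the other. Therefore
$$\eta=|\mathbb E_\beta\hat\phi-p|=|\mathbb E_\beta\hat\phi-\mathbb E_{\hat\beta}\hat\phi|\le D_{TV}(\hat\beta,\beta).$$
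Squaring Lemma 8 and using $q_{\hat\phi}^2\le q_{\hat\phi}$ gives $\mathbb E_{d_\beta}[D_{TV}(\hat\pi_k,\mu_k)^2]\lesssim\xi/p^2$ for all $k$.

**Regression.** Fix $f,f'\in\mathcal F$ and $\pi\in\mathcal G$. The target $y=r+\gamma\mathbb E_{a'\sim\pi|s'}[f(s',a')]$ lies in $[0,H]$ and has conditional mean $T^\pi f$. The variable $Z=(f'-y)^2-(T^\pi f-y)^2$ satisfies
$$\mathbb E[Z]=\|f'-T^\pi f\|^2,\qquad |Z|\le H^2,\qquad \mathbb E[Z^2]\le4H^2\,\mathbb E[Z].$$
Apply Bernstein's inequality and a union bound over $(f,f',\pi)$. With probability at least $1-\delta/3$, every empirical mean of $Z$ is within $\frac12\mathbb E[Z]+O(H^2\xi)$ of $\mathbb E[Z]$. By condition 3, every least squares fit $f'$ then satisfies $\|f'-T^\pi f\|^2\lesssim H^2\xi$.

On the intersection of the three events, the assumptions of Theorem 4 hold with $x=C\xi/p^2$. For the bound in expectation, take $\delta=1/N$, and use $\gamma^K\le1/N$ and $J^*_\tau-J(\hat\pi_K)\le H$. ∎
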